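# Minimax rates for hereditary interactions between nearly collinear Gaussian functional predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately an interaction surface can be estimated in the functional linear model with multiplicative strong heredity of Feng, Zhang and Tong (2021). The predictors are fixed in number, fully observed and jointly Gaussian, with well-spaced eigenvalues of order $k^{-a}$. Main-effect coefficients are $O(k^{-b})$ with $b>a/2+1$, and collinearity may inflate variances at the $k$th component by a factor $k^c$, $c>0$. We show that the minimax rate depends on the position of the interaction in the graph of all interactions. For bounded heredity multipliers, the squared $L^2$ risk has order $n^{-(2b-1)/(a+2b+c/2)}$ for an isolated edge, $n^{-(2b-1)/(a+2b+c)}$ for any other bridge with a bipartite side, and $n^{-(2b-1)/(a+2b+c)}\log n$ for every remaining edge. An isolated interaction is thus polynomially easier to estimate than its parent main effects. When the multipliers decay polynomially in their larger index, the last two classes are separated by a power of $n$, so the parity of a distant cycle changes the exponent. Our estimators use the exponents of the model but not the covariance. At each fixed model, the upper bounds also hold in probability when the graph is unknown.

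**Keywords** Functional linear model · Interaction effect · Heredity structure · Collinearity · Minimax lower bound · Interaction graph

## 1 Introduction

Regression of a scalar response on a curve is well understood. If the eigenvalues of the predictor decay as $k^{-a}$ and the slope coefficients as $k^{-b}$, the optimal squared error is $n^{-(2b-1)/(a+2b)}$ under standard regularity conditions (Hall and Horowitz, 2007). Quadratic terms were added by Yao and Müller (2010), and the interaction of two curves by Fuchs et al. (2015) and Usset et al. (2016).

Feng et al. (2021) considered $p$ curves and the model
$$
Y=\sum_{j=1}^p\int\beta_j(t)X_j(t)\,dt+\sum_{j<m}\iint\gamma_{jm}(s,t)X_j(s)X_m(t)\,ds\,dt+\varepsilon. \tag{1}
$$
Following Choi et al. (2010), they imposed strong heredity by writing the principal component coefficients as
$$
\gamma_{jm,kl}=\alpha_{jm,kl}\beta_{jk}\beta_{ml}. \tag{2}
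$$
They stated the rates $n^{-(2b-1)/(a+2b)}$ for main effects and $n^{-(a+2b-3)/(a+2b)}$ for interactions. Their conditions concern each predictor separately. However, curves recorded together, such as the pollutant concentrations in their application, may be strongly dependent. It is natural to ask what can be achieved in that case.

Several works bear on this question. For multiple functional regression without interactions, Guo et al. (2023) obtained minimax prediction rates, and Mostafaiy (2026) obtained minimax rates for coefficient loss under an operator comparison. Chou and Chiou (2026) gave upper bounds for an interaction surface in terms of the smallest eigenvalue of a Gram matrix. For scalar predictors, Ye and Yang (2019) derived minimax rates under heredity and a sparse Riesz condition. McClelland et al. (2017) argued that collinearity does not impede the test of a moderator effect, and Kuskova et al. (2026) computed how much of a three-way Gaussian interaction is absorbed by lower-order terms.

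The closest tool is an inequality of Zhao and Leng (2016, (A.1)). It bounds the variance of a Gaussian quadratic form from below through the square of the smallest eigenvalue of the predictors. Such a bound charges for collinearity twice, once for each factor of a product, whichever interactions are present.

In this paper we determine when the second charge is real. We take $p$ fixed and the predictors jointly Gaussian, and we allow variance inflation of order $k^c$ at the $k$th component. Regard the interactions in the model as the edges of a graph $G$ on $\{1,\dots,p\}$. An edge is a *bridge* if it lies on no cycle. Its *sides* are the two components containing its endpoints after it is deleted. There are three types of edge.

- **Type 1:** an edge that shares no endpoint with another edge.
- **Type 2:** any other bridge with at least one bipartite side.
- **Type 3:** an edge on a cycle, or a bridge with an odd cycle on each side.

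Under the conditions of Sect. 3, with bounded multipliers $\alpha_{jm,kl}$, we prove the following minimax rates.

| Target | Squared $L^2$ risk |
|---|---|
| Interaction of type 1 | $n^{-(2b-1)/(a+2b+c/2)}$ |
| Main effect, or interaction of type 2 | $n^{-(2b-1)/(a+2b+c)}$ |
| Interaction of type 3 | $n^{-(2b-1)/(a+2b+c)}\log n$ |

The main-effect rate is that of Hall and Horowitz with $a+c$ in place of $a$, and is included for comparison. To our knowledge, the dependence on the graph is new.

We also treat multipliers of order $(k\vee l)^{-d}$. For every $d>0$, types 2 and 3 then differ by a power of $n$. The rates for types 1 and 3 are exact for all $d$, and the rate for type 2 is exact for small and for large $d$. The graph theory involved is classical: type 3 edges are those on which some null vector of the oriented or the unoriented incidence matrix is nonzero (see Doob, 1973, for the latter matrix).

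Section 2 constructs the estimators, Sect. 3 states the lower and upper bounds, Sect. 4 gives examples, and Sect. 5 concludes. All proofs are in the two appendices.

## 2 Estimation methodology

### 2.1 Functional principal component analysis

Let $\mathbb H=L^2[0,1]^p$, and let $\Sigma$ be the covariance operator of $X=(X_1,\dots,X_p)$. Its $j$th diagonal block $\Sigma_j$ has eigenpairs $(\tau_{jk},\phi_{jk})$. The coefficients in (2) are $\beta_{jk}=\langle\beta_j,\phi_{jk}\rangle$ and $\gamma_{jm,kl}=\langle\gamma_{jm},\phi_{jk}\otimes\phi_{ml}\rangle$.

Put $\gamma_{mj}(t,s)=\gamma_{jm}(s,t)$ and $\gamma_{jj}=0$. Then $\Gamma=(\gamma_{jm})$ is a symmetric array in $\mathbb H\otimes\mathbb H$, and the regression function is
$$
f_\vartheta(X)=\langle\beta,X\rangle+\tfrac12\langle\Gamma,X\otimes X\rangle,\qquad\vartheta=(\beta,\Gamma).
$$
A function attached to predictor $j$ is placed in coordinate $j$ of $\mathbb H$. Similarly, $\gamma_{jm}$ is identified with the array whose only nonzero block is $(j,m)$. We write $\Gamma_{u\cdot}$ for the array that retains only row $u$ of $\Gamma$. For a positive operator $S$, let $\|x\|_S^2=\langle x,Sx\rangle$.

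For convenience the sample size is $2n$. From the first $n$ observations compute $\hat\Sigma=n^{-1}\sum_iX^{(i)}\otimes X^{(i)}$ and the eigenpairs $(\hat\tau_{jk},\hat\phi_{jk})$ of its diagonal blocks. Put
$$
A=\Sigma+n^{-1}I,\qquad\hat A=\hat\Sigma+n^{-1}I .
$$
The inner products induced by $\hat A$ and $\hat A\otimes\hat A$ are both written $\langle\cdot,\cdot\rangle_*$. The symbols $\perp$, $\ominus$ and the projections $P_{\mathcal V}$ refer to these inner products. We write $\hat\Pi_\Lambda$ for the ordinary $L^2$ projection on $\operatorname{span}\{\hat\phi_{jk}\otimes\hat\phi_{ml}:(k,l)\in\Lambda\}$. Finally, let
$$
\mu=a+2b,\qquad\theta_{kl}=(kl)^{-b}(k\vee l)^{-d},
$$
$$
L=n^{\frac1{\mu+2d}},\qquad N=n^{\frac1{\mu+2d+c}},\qquad R_1=n^{\frac1{\mu+d+c/2}},\qquad R_3=n^{\frac1{\mu+d+c}} .
$$

### 2.2 Model estimation

Let $\Theta_G$ be the Hilbert space of pairs $(\beta,\Gamma)$ with $\Gamma$ symmetric and supported on the edges of $G$. From the last $n$ observations compute the undersmoothed pilot estimator
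$$
\tilde\vartheta=(\tilde\beta,\tilde\Gamma)=\arg\min_{\vartheta\in\Theta_G}\Big[\sum_{i=n+1}^{2n}\{Y_i-f_\vartheta(X^{(i)})\}^2+\|\vartheta\|^2\Big].
$$

**Main effects.** Let $\hat\beta_j$ be the $L^2$ projection of $\tilde\beta_j$ on $\operatorname{span}\{\hat\phi_{jk}:k\le n^{1/(\mu+c)}\}$.

**Types 1 and 3.** Define $w_{kl}=(k\wedge l)^c$, $(k\vee l)^c$ and $(kl)^c$ for types 1, 2 and 3, respectively. For types 1 and 3, take
$$
\hat\gamma_{jm}=\hat\Pi_\Lambda\tilde\gamma_{jm},\qquad\Lambda=\{(k,l):(kl)^aw_{kl}\le n\theta_{kl}^2\}.
$$

**Type 2.** Label the endpoints so that the side of $j$ is bipartite, with colour classes $V_+\ni j$ and $V_-$. Then
$$
\gamma_{jm}=\sum_{u\in V_+}\Gamma_{u\cdot}-\sum_{u\in V_-}(\Gamma_{u\cdot})^\top. \tag{3}
$$
Indeed, the right side multiplies block $(u,v)$ of $\Gamma$ by $1\{u\in V_+\}-1\{v\in V_-\}$. Among adjacent pairs, this factor is one at $(j,m)$ and zero elsewhere. The identity is useful because a whole row of $\Gamma$ is affected by collinearity in only one argument.

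For $h\ge0$, let $\mathcal W_h=\operatorname{span}\{\hat\phi_{vl}:1\le v\le p,\ l\le h\}$. Let $l_k$ be the largest $l$ with $(kl)^ak^c\le n\theta_{kl}^2$, or zero if there is none. Define
$$
\mathcal V_u=\bigoplus_k\hat\phi_{uk}\otimes\mathcal W_{l_k},\qquad
\hat S_u=P_{\mathcal V_u}\tilde\Gamma_{u\cdot},\qquad
\hat F=\sum_{u\in V_+}\hat S_u-\sum_{u\in V_-}\hat S_u^\top .
$$

We use $\hat F$ in directions orthogonal to the leading components of all predictors, and the pilot in the few remaining directions. For $K,M\in\{1,2,4,\dots\}$, put $\mathcal H_{uK}=\operatorname{span}\{\hat\phi_{uk}:K\le k<2K\}$ and
$$
\mathcal Y'_{KM}=(\mathcal H_{jK}\cap\mathcal W_h^\perp)\otimes(\mathcal H_{mM}\cap\mathcal W_h^\perp),\qquad
\mathcal Y''_{KM}=(\mathcal H_{jK}\otimes\mathcal H_{mM})\ominus\mathcal Y'_{KM}.
$$
With $h=h(K,M)$ and a set $\mathcal B$ of dyadic pairs chosen below, the estimator is
$$
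\hat\gamma_{jm}=\sum_{(K,M)\in\mathcal B}\big(P_{\mathcal Y'_{KM}}\hat F+P_{\mathcal Y''_{KM}}\tilde\gamma_{jm}\big). \tag{4}
$$

Every estimator is finally projected on the $L^2$ ball of radius $\sqrt n$.

### 2.3 Tuning parameter selection

Define
$$
d_1=\frac{c}{2(a+c+1)^2},\qquad d_2=\frac{c(\mu-1)}2,\qquad
\nu(h)=\sum_{k\ge1}\sum_{l>h}\min\Big\{\frac{\theta_{kl}^2}{(kl)^a},\frac{k^c}{n}\Big\}.
$$

- If $d\le d_1$, take $h=(K\wedge M)^{1/2}$ and $\mathcal B=\{KM\le N(K\wedge M)^{d_1}\}$.
- If $d>d_1$, take $h=0$ and $\mathcal B=\{KM\le R,\ K\vee M\le L\}$, where $R=\nu(0)^{-1/(\mu+d-1)}$.

### 2.4 Variable selection

When the graph is unknown, we proceed as follows.

*Step 1.* Compute the estimators with the complete graph and $d=0$.

*Step 2.* Select the terms whose estimates have squared norm greater than $t_n=n^{-(2b-1)/(\mu+c)}\log^2n$.

*Step 3.* Recompute the estimators with the selected graph and the given $d$, and set unselected terms to zero.

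## 3 Asymptotic properties

Fix $p\ge2$, $a>1$, $b>a/2+1$, $c>0$, $d\ge0$, $\sigma>0$ and $C_0\ge2^{a+1}$. Constants in $\lesssim$ and $\asymp$ depend only on these quantities. Let $\mathcal P(G)$ be the class of models (1) satisfying the following conditions.

**(C1)** $X$ is centred and jointly Gaussian, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$.

**(C2)** Each system $(\phi_{jk})_k$ is complete, $C_0^{-1}k^{-a}\le\tau_{jk}\le C_0k^{-a}$, and $\tau_{jk}-\tau_{j,k+1}\ge C_0^{-1}k^{-a-1}$.

**(C3)** For all $f\in\mathbb H$, $\operatorname{Var}\langle f,X\rangle\ge C_0^{-1}\sum_{j,k}k^{-a-c}\langle f_j,\phi_{jk}\rangle^2$.

**(C4)** Relation (2) holds with $|\beta_{jk}|\le C_0k^{-b}$ and $|\alpha_{jm,kl}|\le C_0(k\vee l)^{-d}$, and $\gamma_{jm}=0$ unless $\{j,m\}$ is an edge of $G$.

Condition (C2) and the bound on $\beta_{jk}$ are those of Feng et al. (2021), whose requirement $b>a+1/2$ implies ours. Condition (C3) is a link condition of the kind used by Cardot and Johannes (2010). It makes the model identifiable while allowing canonical correlations to tend to one. It does not require cross-covariances to be diagonal in the marginal eigenbases. In (C4), $d=0$ gives bounded multipliers and $d>1$ gives square summable ones.

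Define
$$
r_0=n^{-\frac{2b-1}{\mu+c}},\qquad
r_1=n^{-\frac{2b+d-1}{\mu+d+c/2}},\qquad
r_2=r_1\vee n^{-\frac{2b+2d-1}{\mu+2d+c}},\qquad
r_3=n^{-\frac{2b+d-1}{\mu+d+c}}(\log n)^{1\{d=0\}} .
$$
We call $g=\beta_j$ a target of type 0. We call $g=\gamma_{jm}$ a target of type $i$ if $\{j,m\}$ is an edge of type $i$ in $G$.

**Theorem 1** *Let $G$ be any graph and $g$ a target of type $i\in\{0,1,2,3\}$. There is $\delta>0$ such that, for all large $n$,*
$$
\inf_{\hat g}\sup_{P\in\mathcal P(G)}P\big(\|\hat g-g\|^2\ge\delta r_i\big)\ge\delta .
$$
*Moreover, for every sequence of estimators there is a fixed $P\in\mathcal P(G)$, with all main effects and all surfaces on edges of $G$ nonzero, such that $\limsup_nP(\|\hat g-g\|^2\ge\delta r_i)\ge\delta$. Both statements hold even if $\Sigma$ is known.*

The proof is in Appendix A.1. When $b>a+1/2$, the models used there satisfy conditions (A1)–(A3) of Feng et al. (2021), whose other conditions concern tuning parameters. Their main-effect rate is $o(r_0)$ for every $c>0$, and their interaction rate is $o(r_1)$ for large $c$. Hence no estimator has those rates without a further condition on the joint law of the predictors.

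**Theorem 2** *For the estimators of Sects. 2.2–2.3 and a target $g$ of type $i$,*
$$
\sup_{P\in\mathcal P(G)}E\|\hat g-g\|^2\lesssim r_i
$$
*if $i\in\{0,1,3\}$, or if $i=2$ and $d\in[0,d_1]\cup(d_2,\infty)$. If $i=2$ and $d_1<d\le d_2$, the supremum is $O(n^{-\epsilon}r_3)$ for some $\epsilon>0$.*

The proof is in Appendix A.2. With $d=0$, Theorems 1 and 2 give the table in Sect. 1. The second term of $r_2$ is polynomially larger than $r_1$ exactly when $2d(a+1)<c(2b-1)$. Thus for $0<d\le d_1$ the three types have three different exponents, while for $d>d_2$ types 1 and 2 share the rate $r_1$. For every $d>0$, type 2 is polynomially easier than type 3.

**Theorem 3** *Assume (C1)–(C4), where $G$ is the unknown graph of nonzero surfaces. Suppose that every nonzero $\beta_j$ and $\gamma_{jm}$ has squared norm greater than $4t_n$, as holds eventually at any fixed model. Then the procedure of Sect. 2.4 selects exactly the nonzero terms with probability tending to one, and the bounds of Theorem 2 hold for its squared errors in the $O_p$ sense.*

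The proof is in Appendix A.3. For $p\ge3$, every edge of the complete graph has type 3. Under collinearity, therefore, selection can improve the exponent of the rate even though $p$ is fixed.

## 4 Examples

*Two predictors.* In the model of Fuchs et al. (2015) and Usset et al. (2016), the only edge has type 1. With $(a,b,c,d)=(2,3,4,0)$, the minimax rate is $n^{-1/2}$ for the surface and $n^{-5/12}$ for each main effect.

*A star.* The air pollution model selected by Feng et al. (2021) is a star centred at wind speed, so its six edges have type 2. In 36% of their bootstrap samples the interaction of PM10 with dew point is selected. Adding this edge to the star closes a triangle, whose three edges have type 3. This illustrates the classification only, as we have not checked (C1)–(C4) for these data.

*Parity.* Join two triangles by a path, and take $(a,b,c,d)=(2,3,4,15)$. Every edge of the path has minimax rate $n^{-20/27}$. If one triangle is replaced by a square, the rate becomes $n^{-4/5}$, although the model has gained a predictor and an interaction.

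## 5 Conclusion

For Gaussian predictors satisfying (C1)–(C4), the cost of collinearity for an interaction depends on the other interactions in the model. With bounded multipliers, we have determined it for every edge of every graph.

For type 2 edges with $d_1<d\le d_2$, our upper and lower bounds do not match, and we leave the exact rate open. Other open directions are adaptation to $(a,b,c,d)$, discretely observed curves and non-Gaussian predictors.

## Appendix A: Proofs of theorems

### A.1 Proof of Theorem 1

**The design.** Fix an orthonormal basis $(\phi_k)$ and independent standard normal variables $U_k,W_{uk}$. Put
$$
Z_{uk}=(1-k^{-c})^{1/2}U_k+k^{-c/2}W_{uk},\qquad X_u=\sum_kk^{-a/2}Z_{uk}\phi_k .
$$
The vectors $Z_k=(Z_{1k},\dots,Z_{pk})^\top$ are independent and have unit marginal variances. Also $k^{-c}I\preceq\operatorname{Cov}(Z_k)\preceq\mathbf 1\mathbf 1^\top+k^{-c}I$. Thus (C1)–(C3) hold. For $k<l$ and any $p\times p$ matrix $Q$,
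$$
E(Z_k^\top QZ_l)^2\le(\mathbf 1^\top Q\mathbf 1)^2+k^{-c}\|Q\mathbf 1\|^2+l^{-c}\|Q^\top\mathbf 1\|^2+(kl)^{-c}\|Q\|_F^2. \tag{5}
$$

**The contrast.** For the edge $\{j,m\}$, we construct $Q$ supported on adjacent pairs, with $Q_{jm}\ne0$ and
$$
E(Z_k^\top QZ_l)^2\lesssim1/w_{kl}\qquad(k<l). \tag{6}
$$
Entries not specified below are zero.

- *Type 1.* Take $Q_{jm}=1$ and $Q_{mj}=-1$. Then $\mathbf 1^\top Q\mathbf 1=0$.
- *Type 2.* Label the endpoints so that $j$ has another neighbour $m'$. Take $Q_{jm}=1$ and $Q_{jm'}=-1$. Then $Q\mathbf 1=0$.
- *Type 3, on a cycle.* Orient the cycle, and put $Q_{uv}=1=-Q_{vu}$ for each step $u\to v$. Then $Q\mathbf 1=Q^\top\mathbf 1=0$.
- *Type 3, a bridge.* Each side contains a closed walk of odd length based at its endpoint. Step from $j$ to $m$, follow the walk at $m$, step back to $j$, and follow the walk at $j$. This gives a closed walk $v_0,v_1,\dots$ of even length that crosses the bridge at two odd-numbered steps. With $e_v$ the unit vectors, put
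$$
Q=\sum_t(-1)^t\big(e_{v_{t-1}}e_{v_t}^\top+e_{v_t}e_{v_{t-1}}^\top\big).
$$
Then $Q_{jm}=-2$, and $Q\mathbf 1=Q^\top\mathbf 1=0$ by telescoping.

In each case (5) gives (6). Rescale $Q$ so that its largest entry in absolute value is one.

**The hypercube.** We use Assouad's method with a prior that does not depend on $n$. Let $\beta_{uk}=k^{-b}$. For independent uniform signs $(\omega_{kl})_{k<l}$, set
$$
\gamma_{uv,kl}=\gamma_{vu,lk}=\omega_{kl}\theta_{kl}Q_{uv}\qquad(k<l).
$$
Set $\gamma_{uv,11}=1$ on every edge of $G$, and set all other coefficients with $k=l$ to zero. Each resulting law $P_\omega$ belongs to $\mathcal P(G)$.

Let $\mathcal K=\{(k,l):k<l,\ n\theta_{kl}^2\le(kl)^aw_{kl}\}$. Flipping $\omega_{kl}$ changes the regression function by $\pm2\theta_{kl}(kl)^{-a/2}Z_k^\top QZ_l$. By (6), for $(k,l)\in\mathcal K$ the Kullback–Leibler divergence between the two sample laws is at most a constant $C$. Every estimator of this sign therefore errs with probability at least $\kappa=e^{-C}/4$ under the prior (Tsybakov, 2009, Lemma 2.6).

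Let $\hat\omega_{kl}$ be the sign of $\langle\hat\gamma_{jm},\phi_k\otimes\phi_l\rangle/Q_{jm}$, and put
$$
H=\sum_{\mathcal K}\theta_{kl}^2\,1\{\hat\omega_{kl}\ne\omega_{kl}\},\qquad\bar H=\sum_{\mathcal K}\theta_{kl}^2 .
$$
Then $\|\hat\gamma_{jm}-\gamma_{jm}\|^2\ge Q_{jm}^2H$. Since $H\le\bar H$ and $EH\ge\kappa\bar H$, we have $H\ge\kappa\bar H/2$ with probability at least $\kappa/2$.

It remains to show that $\bar H\gtrsim r_i$. For every type, $\mathcal K$ contains all pairs with $l>k\ge R_1^{1/2}$, which contribute order $R_1^{1-2b-d}=r_1$. For type 2 it also contains $(1,l)$ for $l>N$, which contribute order $N^{1-2b-2d}$. For type 3 it contains all $k<l$ with $kl\ge R_3$, because $l^{2d}\ge(kl)^d$. Hence, for type 3,
$$
\bar H\gtrsim\sum_{k\le R_3^{1/2}/2}k^{-2b}(R_3/k)^{1-2b-2d}=R_3^{1-2b-2d}\sum_{k\le R_3^{1/2}/2}k^{2d-1}\asymp r_3 .
$$

**Main effects.** Choose $m\ne j$, and let $\beta_{jk}=-\beta_{mk}=\omega_kk^{-b}$. Keep the other $\beta_{uk}=k^{-b}$, and put $\gamma_{uv}=\phi_1\otimes\phi_1$ on every edge. Flipping $\omega_k$ changes the regression function by a variable with second moment $8k^{-\mu-c}$. The preceding argument applies to the indices $k\ge n^{1/(\mu+c)}$, over which $\sum k^{-2b}\asymp r_0$.

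In all cases, the prior average of $P_\omega(\|\hat g-g\|^2\ge\delta r_i)$ is at least $\delta$ for some $\delta>0$ and all large $n$. This proves the first statement. The reverse Fatou lemma gives the second. □

### A.2 Proof of Theorem 2

We work on the event $\Omega$ of Lemma 1, and write $E_2$ for expectation given the first $n$ observations. For large $n$, the final projection on a ball cannot increase the error, and it limits the contribution of $\Omega^c$ to $O(1/n)$.

By Lemma 1(iii) and $L^{1-2b-2d}\le r_1$, every index set $\Lambda$ that we use satisfies
$$
\|\gamma_{jm}-\hat\Pi_\Lambda\gamma_{jm}\|^2\lesssim\sum_{(k,l)\notin\Lambda}\theta_{kl}^2+r_1. \tag{7}
$$
Within one block $(u,v)$, the tensors $\hat\phi_{uk}\otimes\hat\phi_{vl}$ diagonalize the $*$-inner product. By Lemma 1(i),
$$
\|\hat\phi_{uk}\otimes\hat\phi_{vl}\|_*^2\asymp(kl)^{-a}\qquad(k,l\le2L). \tag{8}
$$

**Main effects.** The estimator does not involve $d$, and the class is largest at $d=0$, so take $d=0$. With $N=n^{1/(\mu+c)}\le L$, Lemmas 1(iii) and 2(i) bound the risk by a multiple of $\sum_{k\le N}k^{a+c}/n+N^{1-2b}\asymp r_0$.

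**Types 1 and 3.** For $k,l\le L$,
$$
E_2\langle\tilde\gamma_{jm}-\gamma_{jm},\hat\phi_{jk}\otimes\hat\phi_{ml}\rangle^2\lesssim(kl)^aw_{kl}/n .
$$
For type 3, this follows from (8) and Lemma 2(iii). For type 1, rows $j$ and $m$ of $\tilde\Gamma-\Gamma$ each consist of one block. Applying Lemma 2(ii) to both rows gives the smaller of the factors $k^c$ and $l^c$. Since $\Lambda\subset[1,L]^2$, inequality (7) and Lemma 3(i) complete these cases.

**Type 2, error of the rows.** Let $P_h^\perp$ be the projection on $\mathcal W_h^\perp$, where $0\le h\le L$. The spaces $\mathcal W_h$ are nested, so $I\otimes P_h^\perp$ commutes with $P_{\mathcal V_u}$. Decompose
$$
(I\otimes P_h^\perp)(\hat S_u-\Gamma_{u\cdot})=(I\otimes P_h^\perp)P_{\mathcal V_u}(\tilde\Gamma-\Gamma)_{u\cdot}-(I\otimes P_h^\perp)(I-P_{\mathcal V_u})\Gamma_{u\cdot}.
$$

The first operator on the right projects on $\bigoplus_{k:\,l_k>h}\hat\phi_{uk}\otimes(\mathcal W_{l_k}\ominus\mathcal W_h)$. Apply Lemma 2(ii) to an orthonormal basis of each summand. The first term then has expected squared $*$-norm at most a multiple of $\sum_k\sum_{h<l\le l_k}k^c/n$.

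The second operator is an orthogonal projection. It annihilates $\hat\phi_{uk}\otimes\hat\phi_{vl}$ whenever $l\le h\vee l_k$. Replace each $\gamma_{uv}$ by $\gamma_{uv}^\circ$ of Lemma 1(iii) and use (8). The second term then has squared $*$-norm at most a multiple of $\sum_k\sum_{l>h\vee l_k}(kl)^{-a}\theta_{kl}^2+L/n$.

The two double sums add up to $\nu(h)$, and $L/n\lesssim\nu(h)$ by Lemma 3(ii). Applying $P_h^\perp\otimes I$ cannot increase the norm. Transposition is an isometry that commutes with $P_h^\perp\otimes P_h^\perp$. Therefore (3) gives
$$
E_2\|(P_h^\perp\otimes P_h^\perp)(\hat F-\gamma_{jm})\|_*^2\lesssim\nu(h). \tag{9}
$$

Let $\Lambda$ be the union of the dyadic blocks in $\mathcal B$. Replacing both $\hat F$ and $\tilde\gamma_{jm}$ in (4) by $\gamma_{jm}$ yields $\hat\Pi_\Lambda\gamma_{jm}$.

**Type 2 with $d\le d_1$.** Here $2d<c/4$ and $\mu>4$, so the constant $\zeta$ of Lemma 3 satisfies
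$$
\zeta\ge\frac{c(\mu-5/4)}{\mu+5c/4}>\frac{11c}{16+5c}>\frac c{a+c+1}.
$$
Consequently,
$$
ad_1<\zeta/2,\qquad(a+c+1)d_1<1/2,\qquad2d<d_1(2b+2d-1). \tag{10}
$$

All pairs in $\mathcal B$ have $K\vee M\le N\le L$. The space $\mathcal Y'_{KM}$ lies in $\mathcal W_h^\perp\otimes\mathcal W_h^\perp$. Since $\dim\mathcal W_h\le ph$, we have $\dim\mathcal Y''_{KM}\le ph(K+M)$. By (8), (9) and Lemma 2(iii),
$$
E_2\|\hat\gamma_{jm}-\hat\Pi_\Lambda\gamma_{jm}\|^2\lesssim\sum_{\mathcal B}(KM)^a\Big\{\nu(h)+\frac{h(K+M)(KM)^c}n\Big\}.
$$
By symmetry take $K\le M$, so that $h=K^{1/2}$. Use Lemma 3(ii) and sum the geometric series in $M$. The right side is at most a multiple of
$$
\frac{N^{a+c+1}}n\sum_{K\text{ dyadic}}\big\{K^{ad_1-\zeta/2}+K^{(a+c+1)d_1-1/2}\big\}.
$$
For the omitted blocks,
$$
\sum_{(k,l)\notin\Lambda}\theta_{kl}^2\lesssim\sum_{K\text{ dyadic}}K^{1-2b}(NK^{d_1-1})^{1-2b-2d}=N^{1-2b-2d}\sum_{K\text{ dyadic}}K^{2d-d_1(2b+2d-1)} .
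$$
All three series converge by (10), and $N^{a+c+1}/n=N^{1-2b-2d}$. With (7), the risk is $O(r_2)$.

**Type 2 with $d>d_1$.** Now $h=0$, so $\mathcal Y''_{KM}=\{0\}$. The blocks are mutually orthogonal in both inner products. Thus (8) and (9) give $E_2\|\hat\gamma_{jm}-\hat\Pi_\Lambda\gamma_{jm}\|^2\lesssim R^a\nu(0)$.

An omitted pair has $kl>R$ or $k\vee l>L$. Since $d>0$, splitting at $k\wedge l=R^{1/2}$ gives $\sum_{kl>R}\theta_{kl}^2\lesssim R^{1-2b-d}$. By (7) and the choice of $R$, the risk is at most a multiple of
$$
\nu(0)^{(2b+d-1)/(\mu+d-1)}+r_1. \tag{11}
$$

If $d>d_2$, then $\zeta<0$, and Lemma 3(ii) gives $\nu(0)\lesssim R_1^{1+c/2}/n=R_1^{1-\mu-d}$. Hence (11) is $O(r_1)$.

For any $d>0$, both $N^{1+c}$ and $R_1^{1+c/2}$ are smaller than $R_3^{1+c}$ by a power of $n$. By Lemma 3(ii), $\nu(0)$ is then polynomially smaller than $R_3^{1+c}/n=R_3^{1-\mu-d}$. Hence (11) is $O(n^{-\epsilon}r_3)$. □

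### A.3 Proof of Theorem 3

By Theorem 2, each estimator in Step 1 has risk $O(r_0\log n)$. By Markov's inequality, all their squared errors are at most $t_n$ with probability $1-O(1/\log n)$. On this event Step 2 selects exactly the nonzero terms. Step 3 then returns, for those terms, the estimators based on the true graph. Theorem 2 and Markov's inequality finish the proof. □

## Appendix B: Some lemmas and their proofs

Let $D$ be the block diagonal operator on $\mathbb H$ with $D\phi_{uk}=(k^{-a-c}+n^{-1})\phi_{uk}$. Condition (C3) gives $A\succeq D/C_0$. Choose signs so that $\langle\hat\phi_{uk},\phi_{uk}\rangle\ge0$, which does not affect the estimators. Throughout, $n$ is large.

**Lemma 1** *Assume (C1)–(C4). There is an event $\Omega$, determined by the first $n$ observations, with $P(\Omega^c)\lesssim n^{-2}$, on which the following hold.*

(i) *$A/2\preceq\hat A\preceq2A$, and $\hat\tau_{uk}\asymp k^{-a}$ for $k\le2L$.*

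(ii) *If $K\le2L$ and $f\in\operatorname{span}\{\hat\phi_{uk}:k\le K\}$, then $\|f\|_{D^{-1}}^2\lesssim K^{a+c}\|f\|^2$.*

(iii) *With $\beta_u^\circ=\sum_{k\le L}\beta_{uk}\hat\phi_{uk}$ and $\gamma_{uv}^\circ=\sum_{k,l\le L}\gamma_{uv,kl}\hat\phi_{uk}\otimes\hat\phi_{vl}$,*
$$
\|\beta_u-\beta_u^\circ\|^2\lesssim L^{1-2b},\qquad\|\gamma_{uv}-\gamma_{uv}^\circ\|^2\lesssim L^{1-2b-2d},\qquad\|\gamma_{uv}-\gamma_{uv}^\circ\|_*^2\lesssim L/n .
$$

*Proof.* We use the following consequence of Koltchinskii and Lounici (2017). Suppose that a centred Gaussian element has covariance $S$ with $\|S\|\le1$ and $\operatorname{tr}S\le q$, where $1\le q\le n$. Then its sample covariance satisfies
$$
\|\hat S-S\|\lesssim(q/n)^{1/2}\quad\text{with probability at least }1-e^{-q}. \tag{12}
$$

For part (i), the eigenvalues of $\Sigma$ beyond the first $pK$ sum to $O(K^{1-a})$. Taking $K\asymp n^{1/a}$ gives $\operatorname{tr}(\Sigma A^{-1})\lesssim n^{1/a}$. Applying (12) to $A^{-1/2}X$ proves the first claim. The second follows by restricting to block $u$ and using the min–max principle, since $L^a=o(n)$.

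For the other parts, work within block $u$, drop this index, and put $\mathcal E=\hat\Sigma-\Sigma$.

For part (ii), let $q=n^{1/(a+c)}$. If $K\ge q$, the claim follows from $D^{-1}\preceq nI$. Suppose that $K<q$, and put $B=(\Sigma+q^{-a}I)^{-1/2}$. Since $\operatorname{tr}(B\Sigma B)\lesssim q$, inequality (12) gives $\|B\mathcal EB\|\lesssim(q/n)^{1/2}\le q^{-c/2}$ on an event that we include in $\Omega$. Comparing eigenvalues gives $\|D^{-1/2}B^{-1}\|\lesssim q^{c/2}$. Hence $\|D^{-1/2}\mathcal EB\|\lesssim1$.

Let $\hat\Pi=\sum_{k\le K}\hat\phi_k\otimes\hat\phi_k$ and $U=\sum_{k\le K}\hat\tau_k^{-1}\hat\phi_k\otimes\hat\phi_k$. By (i), $B^{-2}\preceq2\hat\Sigma+3K^{-a}I$, so $\|B^{-1}U\|\lesssim K^{a/2}$.

Let $\Pi$ be the spectral projection of $\Sigma$ for eigenvalues at most $\hat\tau_K/2$, and put $x=\|D^{-1/2}\Pi\hat\Pi\|<\infty$. We have $\hat\Pi=\Sigma\hat\Pi U+\mathcal EU$, and $D$, $\Pi$ and $\Sigma$ commute. Therefore
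$$
x\le\|\Pi\Sigma\|\,x\,\|U\|+\|D^{-1/2}\mathcal EB\|\,\|B^{-1}U\|\le x/2+CK^{a/2}.
$$
The range of $I-\Pi$ is spanned by the first $O(K)$ eigenfunctions, so $\|D^{-1/2}(I-\Pi)\|\lesssim K^{(a+c)/2}$. These two bounds prove (ii).

For part (iii), we follow the perturbation argument of Hall and Horowitz (2007). Put $S_k=\sum_{i\ne k}(\tau_k-\tau_i)^{-1}\phi_i\otimes\phi_i$. The variables $\eta_{ik}=\langle\mathcal E\phi_i,\phi_k\rangle/(\tau_i\tau_k)^{1/2}$ have $L^t$ norms $O(n^{-1/2})$ for each fixed $t$, uniformly in $i,k$. Moreover,
$$
\|\mathcal E\|^2\le\sum_{i,k}\tau_i\tau_k\eta_{ik}^2,\qquad\|S_k\mathcal E\phi_k\|^2=\sum_{i\ne k}\frac{\tau_i\tau_k}{(\tau_i-\tau_k)^2}\eta_{ik}^2 .
$$
By (C2), $|\tau_i-\tau_k|\gtrsim|i^{-a}-k^{-a}|$. The weights in the last sum total $O(k^2)$ over $k/2<i<2k$ and $O(k)$ elsewhere.

Fix a small $\epsilon>0$. Minkowski's and Markov's inequalities, with $t$ large, show that with probability $1-O(n^{-2})$,
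$$
\|\mathcal E\|\le n^{-1/2+\epsilon},\qquad\|S_k\mathcal E\phi_k\|\le kn^{-1/2+\epsilon}\quad(k\le L).
$$
Include this event in $\Omega$. As $\mu>2a+2$, we have $\|S_k\|\|\mathcal E\|\lesssim L^{a+1}n^{-1/2+\epsilon}=o(1)$. Weyl's inequality then gives $|\hat\tau_k-\tau_i|\ge|\tau_k-\tau_i|/2$ for $i\ne k$. From $(\hat\tau_k-\tau_i)\langle\hat\phi_k,\phi_i\rangle=\langle\mathcal E\hat\phi_k,\phi_i\rangle$ we obtain
$$
\|\hat\phi_k-\phi_k\|\le3\|S_k\mathcal E\hat\phi_k\|\le3kn^{-1/2+\epsilon}+o(1)\|\hat\phi_k-\phi_k\| .
$$

Thus replacing estimated by true eigenfunctions in $\beta_u^\circ$ or $\gamma_{uv}^\circ$ changes it by $O(n^{-1/2+\epsilon}\sum_{k\le L}k^{1-b})$ in $L^2$ norm, and hence also in $*$-norm. This is $O\{(L/n)^{1/2}\}$ for small $\epsilon$, because $b>3/2$. The tails beyond $L$ in the true bases have squared norms $O(L^{1-2b})$, $O(L^{1-2b-2d})$ and $O(L^{1-\mu-2d}+1/n)$, respectively. Since $L^{1-\mu-2d}=L/n$, part (iii) follows. □

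**Lemma 2** *Assume (C1)–(C4), and let $y$ depend only on the first $n$ observations. On $\Omega$, for $k\le2L$ and $K,M\le L$, the following hold.*

(i) $E_2\langle\tilde\beta_u-\beta_u,\hat\phi_{uk}\rangle^2\lesssim k^{a+c}/n$.

(ii) *If $y=\hat\phi_{uk}\otimes g$ with $g\in\mathbb H$, then* $E_2\langle(\tilde\Gamma-\Gamma)_{u\cdot},y\rangle_*^2\lesssim k^c\|y\|_*^2/n$.

(iii) *If $y\in\mathcal H_{uK}\otimes\mathcal H_{vM}$, then* $E_2\langle\tilde\gamma_{uv}-\gamma_{uv},y\rangle_*^2\lesssim(KM)^c\|y\|_*^2/n$.

*Proof.* Write $f_\vartheta(X)=\langle\vartheta,\Phi\rangle$ with $\Phi=\Phi(X)\in\Theta_G$. Let $T=E(\Phi\otimes\Phi)$, and let $\hat T$ be its empirical version from the last $n$ observations. Put $T_n=T+I/n$ and $\hat T_n=\hat T+I/n$.

We first show that
$$
E\,\hat T_n^{-1}\preceq CT_n^{-1}, \tag{13}
$$
by a truncation argument in the manner of Koltchinskii and Mendelson (2015).

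Let $W=T_n^{-1/2}\Phi$. Retaining the first $J$ scores of each predictor approximates $\Phi$ in a space of dimension at most $p^2J^2$, with mean squared error $O(J^{1-a})$. Hence $E\|W\|^2\lesssim J^2+nJ^{1-a}=o(n)$ for $J=\lceil n^{1/4}\rceil$.

For a unit vector $x$, the variable $\langle x,W\rangle$ lies in the Gaussian chaos of degree at most two and has second moment at most one. By hypercontractivity, its fourth moment is at most 81 (Janson, 1997, Theorem 5.10). With $\psi(z)=z^2\wedge324$, it follows that $E\psi(\langle x,W\rangle)\ge E\langle x,W\rangle^2-1/4$. Define
$$
\Xi=\sup_{\|x\|=1}\Big\{E\psi(\langle x,W\rangle)-\frac1n\sum_i\psi(\langle x,W_i\rangle)\Big\}.
$$
Symmetrization and contraction give $E\Xi\lesssim(E\|W\|^2/n)^{1/2}=o(1)$. The bounded differences inequality gives $P(\Xi>1/4)\le e^{-n/C}$.

If $\Xi\le1/4$, then $\hat T\succeq T-T_n/2$, so $\hat T_n\succeq T_n/2$. In any case, $\hat T_n^{-1}\preceq nI\preceq CnT_n^{-1}$. This proves (13).

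Next, $\tilde\vartheta-\vartheta=n^{-1}\hat T_n^{-1}(\sum_i\varepsilon_i\Phi_i-\vartheta)$. Given the predictors, the second moment of its inner product with $x\in\Theta_G$ is at most $n^{-1}(\sigma^2+\|\vartheta\|^2)\langle x,\hat T_n^{-1}x\rangle$, and $\|\vartheta\|\lesssim1$.

For $\vartheta'=(\beta',\Delta)\in\Theta_G$, Gaussianity gives
$$
\langle\vartheta',T\vartheta'\rangle\ge\operatorname{Var}f_{\vartheta'}(X)=\|\beta'\|_\Sigma^2+\tfrac12\|\Delta\|_{\Sigma\otimes\Sigma}^2 .
$$
Since $A\otimes A\preceq\Sigma\otimes\Sigma+CI/n$ and $A\succeq D/C_0$, we get $\|\vartheta'\|_{T_n}^2\gtrsim\|\beta'\|_D^2+\|\Delta\|_{D\otimes A}^2$.

Now use (13) and the identity $\langle x,T_n^{-1}x\rangle=\sup_{\vartheta'}\langle\vartheta',x\rangle^2/\|\vartheta'\|_{T_n}^2$. Take $x$ to be the ordinary projection of $(f,0)$ or $(0,z)$ on $\Theta_G$, where $f\in\mathbb H$ and $z\in\mathbb H\otimes\mathbb H$. The Cauchy–Schwarz inequality yields
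$$
E_2\langle\tilde\beta-\beta,f\rangle^2\lesssim\frac{\|f\|_{D^{-1}}^2}n,\qquad E_2\langle\tilde\Gamma-\Gamma,z\rangle^2\lesssim\frac{\|z\|_{D^{-1}\otimes A^{-1}}^2}n. \tag{14}
$$

Part (i) follows from (14) and Lemma 1(ii).

For part (ii), the inner product equals $\langle\tilde\Gamma-\Gamma,z\rangle$ with $z=(\hat\tau_{uk}+n^{-1})\hat\phi_{uk}\otimes\hat Ag$. By Lemma 1(i), $\|\hat Ag\|_{A^{-1}}^2\le2\|g\|_*^2$. Lemma 1(ii) then gives $\|z\|_{D^{-1}\otimes A^{-1}}^2\lesssim k^{c-a}\|g\|_*^2\asymp k^c\|y\|_*^2$.

For part (iii), let $z$ be block $(u,v)$ of $(\hat A\otimes\hat A)y$. Then $z\in\mathcal H_{uK}\otimes\mathcal H_{vM}$ and $\|z\|^2\asymp(KM)^{-a}\|y\|_*^2$. Apply (14), the bound $A^{-1}\preceq C_0D^{-1}$, and Lemma 1(ii) in each tensor factor. □

**Lemma 3** *Let $\zeta=\{c(\mu-1)-2d\}/(\mu+2d+c)$.*

(i) *For types $i=1$ and $3$, $\sum_{k,l}\min\{\theta_{kl}^2,(kl)^aw_{kl}/n\}\lesssim r_i$.*

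(ii) *For $0\le h\le L$, $\nu(h)\gtrsim L/n$. If $\zeta>0$, then $\nu(h)\lesssim N^{1+c}h^{-\zeta}/n$ for $h\ge1$. If $\zeta<0$, then $\nu(0)\lesssim R_1^{1+c/2}/n$. In all cases, $\nu(0)\lesssim(N^{1+c}+R_1^{1+c/2})(\log n)/n$.*

*Proof.* For $U,V>0$, $y>1$ and $v\ge0$, splitting the sum where its two terms cross gives
$$
\sum_{l\ge1}\min(Ul^{-y},Vl^v)\lesssim V(U/V)^{(v+1)/(y+v)}. \tag{15}
$$
This remains valid for $U<V$, when the sum is $O(U)$.

For part (i), take $k\le l$ by symmetry, and put $y=2b+2d$. Let $v=a$ for type 1 and $v=a+c$ for type 3, and let $K_0=R_i^{1/2}$. By (15) with $U=k^{-2b}$ and $V=k^{a+c}/n$, the sum over $l$ is at most a multiple of
$$
K_0^{1-2b-y}(k/K_0)^{\eta-1},\qquad\eta=\frac{2d(v+1)+(a+c-v)(y-1)}{y+v}.
$$
Here $\eta>0$, except for type 3 with $d=0$, where $\eta=0$. Summing over $k\le K_0$ gives $O(r_i)$. The remaining terms total at most $\sum_{l\ge k>K_0}\theta_{kl}^2\lesssim K_0^{2-2b-y}\lesssim r_i$.

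For part (ii), the terms with $k=1$ and $L<l\le2L$ give the lower bound. For the upper bounds, let $\nu_l$ be the sum over $k$ with $l$ fixed. Using first $k\vee l\ge k$ and then $k\vee l\ge l$ in (15), we get
$$
\nu_l\lesssim\frac{N^{1+c}}n\,l^{-1-\zeta},\qquad\nu_l\lesssim\frac1n\Big(\frac n{l^{\mu+2d}}\Big)^{(1+c)/(\mu+c)} .
$$
The first bound proves the claim for $\zeta>0$. Both bounds equal $l^{1+c}/n$ at $l=R_1^{1/2}$, and the second is summable in $l$. Using the first below this point and the second above it proves the last two claims. □
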